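# Sampled Averaging of Entropic Projections: Sharp Conditions for Almost Sure Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Butnariu, Censor and Reich proved that iterated averaging of entropic projections finds an almost common point of a measurable family of closed convex sets. They assumed that such a point exists, that the closed convex hull of the family lies in $\mathbf R^n_{++}$, and that the averages are exact. We allow closed convex subsets of $\mathbf R^n_+$ with integrable distance from the origin, and we replace the exact average by a relaxed average over an independent sample, possibly of size one. Suppose that the associated proximity function has a minimizer and that the step sizes have divergent sum. We prove almost sure convergence to a minimizer if the sampling noise at the minimizers vanishes, or if the steps stay away from 1 and three explicit series in the steps and this noise converge. For single samples and regular steps, the conditions are also necessary on a family of affine problems in $\mathbf R^3_+$ whose noise has an arbitrary integrable tail. For running averages, the resulting moment condition lies strictly between $L^1$ and $L\log L$.

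**Keywords:** stochastic convex feasibility problem, entropic projection, inconsistent constraints, stochastic approximation, strong law of large numbers

## 1. Introduction

**1.1.** Let $(\Omega,\mathcal A,\mu)$ be a complete probability space, and let $\omega\to Q_\omega$ be a measurable point-to-set mapping with nonempty, closed and convex values in $\mathbf R^n_+$. The *stochastic convex feasibility problem* asks for an *almost common point*, that is, a point lying in $Q_\omega$ for almost all $\omega$. The Bregman distance of the negentropy is

$$D(y,x)=\sum_{i=1}^n d(y_i,x_i),\qquad d(a,b)=a\ln\frac ab-a+b,$$

where $d(0,b)=b$, and $d(a,0)=\infty$ for $a>0$. Put $\Phi_\omega(x)=\inf\{D(y,x)\mid y\in Q_\omega\}$. When this infimum is finite, it is attained at a unique point $\Pi_\omega(x)$, the *entropic projection* of $x$ onto $Q_\omega$.

Butnariu, Censor and Reich [2] introduced the *averaged entropic projection method* (AEPM)

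$$x^{k+1}=\int_\Omega\Pi_\omega(x^k)\,d\mu(\omega),\qquad x^0\in\mathbf R^n_{++}.\tag{1}$$

Their main result [2, Theorem 3.3] is that $x^k$ converges to an almost common point, provided that one exists and that $\operatorname{cl\,conv}\bigcup_\omega Q_\omega\subseteq\mathbf R^n_{++}$.

**1.2.** Each step of (1) needs the projections onto all the sets, so it cannot be carried out when $\mu$ is known only through samples. We remove this requirement together with both hypotheses just quoted.

Throughout, $\|\cdot\|$ is the $\ell^1$ norm, $\mathbf 1=(1,\dots,1)$, and products and functions of vectors are taken coordinatewise. Our standing assumption is

$$\int_\Omega\operatorname{dist}(0,Q_\omega)\,d\mu(\omega)<\infty,\tag{2}$$

without which the integral in (1) is not finite. Define the *proximity function*

$$F(x)=\int_\Omega[\Phi_\omega(x)-\Phi_\omega(\mathbf 1)]\,d\mu(\omega),\qquad x\in\mathbf R^n_+,\tag{3}$$

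and let $Z$ be the set of its minimizers. If almost common points exist, then (2) holds, $F$ differs from $\int\Phi_\omega\,d\mu$ by a constant, and $Z$ is exactly the set of almost common points. The subtraction in (3) lets us also treat problems with $\int\Phi_\omega\,d\mu\equiv\infty$.

Let $\nu_0,\nu_1,\dots$ be independent random probability measures on $\mathcal A$ with $\mathbf E\,\nu_k(A)=\mu(A)$ for all $A\in\mathcal A$. Let $\gamma_k\in(0,1]$ be deterministic step sizes. The *sampled AEPM* is

$$x^{k+1}=(1-\gamma_k)x^k+\gamma_k\int_\Omega\Pi_\omega(x^k)\,d\nu_k(\omega),\qquad x^0\in\mathbf R^n_{++}.\tag{4}$$

The value $\gamma_k=1$ is admitted only when the iterates stay in $\mathbf R^n_{++}$. By (10) below, this is so if almost every $Q_\omega$ meets $\mathbf R^n_{++}$.

The choice $\nu_k=\mu$, $\gamma_k=1$ gives (1). One may also take for $\nu_k$ the empirical measure of a batch of samples. We speak of *single samples* when $\nu_k=\delta_{\omega_k}$, with the $\omega_k$ independent and of law $\mu$. Single samples with $\gamma_k=1/(k+2)$ give the *running averages*

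$$x^k=\frac1{k+1}\Big(x^0+\sum_{j<k}\Pi_{\omega_j}(x^j)\Big).$$

**1.3.** Suppose that $Z\ne\emptyset$, and let $I$ be the union of the supports of its points. Since $Z$ is convex, some $z\in Z$ has support $I$. The *noise* of the $k$th sample is

$$\zeta_k=\max_{i\in I}\Big|\frac1{z_i}\int_\Omega\Pi^i_\omega(z)\,d\nu_k(\omega)-1\Big|,\tag{5}$$

where $\Pi^i_\omega$ is the $i$th coordinate of $\Pi_\omega$, and $\zeta_k=0$ if $I$ is empty. We shall see that $\zeta_k$ is integrable and does not depend on $z$. Put

$$a_k=\mathbf E\min\{1,\gamma_k^2\zeta_k^2\},\quad b_k=\mathbf E[\zeta_k;\ \gamma_k\zeta_k>1],\quad c_k=\mathbf E\Big[\frac{\zeta_k}{\ln(e+\zeta_k)};\ \gamma_k\zeta_k>1\Big].\tag{6}$$

Our main result, Theorem 3.2, says that (4) converges almost surely to a point of $Z$ if $\sum\gamma_k=\infty$, $\sup\gamma_k<1$ and

$$\text{(A)}\ \sum_k a_k<\infty,\qquad\text{(B)}\ \sum_k\gamma_kb_k^2<\infty,\qquad\text{(C)}\ \sum_k\gamma_kc_k<\infty.$$

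If the noise vanishes, then $\sum\gamma_k=\infty$ alone suffices. This case contains the theorem of [2]. The limit may lie on the boundary of the orthant, $Z$ may be unbounded, and nothing is assumed about the noise away from $Z$.

Call the steps *regular* if they are nonincreasing, $\gamma_0<1$, $\sum\gamma_k=\infty$, and $(k+1)\gamma_k$ is either bounded or nondecreasing. For single samples and regular steps, (C) follows from (A). Theorem 4.2 shows that (A) and (B) are then necessary and sufficient on a family of affine problems. For running averages these conditions reduce to

$$\mathbf E\big[\zeta\zeta'\ln^+\min\{\zeta,\zeta'\}\big]<\infty,\tag{7}$$

where $\zeta,\zeta'$ are independent copies of $\zeta_0$.

**1.4.** Earlier results cover parts of this picture.

Butnariu, Iusem and Burachik [3] extended the consistent problem with exact averages to other Bregman functions and to Banach spaces. Inconsistent problems with exact averages fall under the alternating minimization theory of Csiszár and Tusnády [6]; for finite families see Byrne and Censor [4]. Kostic and Salzo [8, Theorem 3.7] proved almost sure convergence of single sampled Bregman projections for a large class of Legendre functions, assuming an almost common point in the interior of the domain. Zhang, Chen, Wang and Zhang [14] study sampled projections for possibly inconsistent problems. They use strongly convex functions finite on $\mathbf R^n$, which excludes the negentropy.

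Recursions of the form (4) also occur in the online EM algorithm [5], in Newton's estimate of a mixing distribution [9], and in the Soft-Bayes algorithm [11]. The convergence theorem in [5] assumes that the iterates stay in a compact part of the open parameter set, and [11] proves regret bounds. We know of no earlier theorem on the convergence of (4) for inconsistent families of general convex sets with boundary solutions, and of no earlier appearance of the threshold (7) for this method.

**1.5.** The main difficulty is that the ratios $\Pi^i_\omega(x)/x_i$ can be unbounded near the boundary, even for finite families. Lemma 3.1 bypasses them. It is a relaxed form of the five point argument of [6], and it is related to the way [11] dispenses with gradient bounds. Measuring noise only at a solution is familiar from stochastic gradient methods [10], and our truncation follows Kolmogorov's three series theorem.

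Plain truncation would lead to the condition $\sum\gamma_kb_k<\infty$. The weaker conditions (B) and (C) come from Proposition 2.4. It shows that, up to a term smaller by a logarithmic factor, large noise acts only in directions in which $F$ grows quadratically.

## 2. The proximity function: existence of multipliers

**2.1.** We first collect standard facts. For $a,b\ge0$,

$$d(a,b)=\sup_{t\in\mathbf R}\{ta-(e^t-1)b\},\qquad(\sqrt a-\sqrt b)^2\le d(a,b)\le\frac{(a-b)^2}{b},\tag{8}$$

the last inequality being for $b>0$. Hence $D$ is jointly convex and lower semicontinuous, and it obeys Jensen's inequality.

If $x\in\mathbf R^n_{++}$ and $\operatorname{supp}y\subseteq\operatorname{supp}z$, then

$$D(y,x)=D(y,z)+D(z,x)+\langle y-z,\ln z-\ln x\rangle,\tag{9}$$

where the inner product extends over $\operatorname{supp}z$. Let $y\in Q_\omega$ and $p=\Pi_\omega(x)$. The right derivative of $D(p+t(y-p),x)$ at $t=0$ is nonnegative. This forces $\operatorname{supp}y\subseteq\operatorname{supp}p$, and then (9) gives

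$$D(y,\Pi_\omega(x))+\Phi_\omega(x)\le D(y,x).\tag{10}$$

Each $\Phi_\omega$ is convex. It is lower semicontinuous, because (8) keeps the minimizers locally bounded. Moreover,

$$\Phi_\omega(x+h)\le\Phi_\omega(x)+\|h\|,\qquad x,h\in\mathbf R^n_+,\tag{11}$$

since $D(y,\cdot)$ has this property.

On $\mathbf R^n_{++}$, the projection $\Pi_\omega(x)$ is continuous in $x$ and measurable in $\omega$ [1, Theorem 8.2.11]. Thus $\Pi$ and $\Phi$ are jointly measurable there. The formula $\Phi_\omega(x)=\lim_j\Phi_\omega(x+\mathbf 1/j)$ extends the joint measurability of $\Phi$ to $\mathbf R^n_+$. Finally, a $\mu$-null set is almost surely $\nu_k$-null, and a $\mu$-integrable function is almost surely $\nu_k$-integrable.

**2.2.** The next result shows that (3) and (4) make sense.

**Lemma.** *For each $x\in\mathbf R^n_{++}$ there is a constant $C_x$ such that $\|\Pi_\omega(x)\|\le C_x(1+\operatorname{dist}(0,Q_\omega))$ for all $\omega$. The function $F$ is convex, never equal to $-\infty$, and finite on $\mathbf R^n_{++}$.*

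**Proof:** Write $s(y)=2+\|y\|$. For fixed $x$ there are $c,C>0$ with

$$c\,s(y)\ln s(y)-C\le D(y,x)\le C\,s(y)\ln s(y).$$

Comparing $\Pi_\omega(x)$ with a point of $Q_\omega$ of least norm gives the first assertion.

Next, $\Phi_\omega(x)-\Phi_\omega(\mathbf 1)$ lies between the values of the affine function $y\to D(y,x)-D(y,\mathbf 1)$ at $\Pi_\omega(x)$ and at $\Pi_\omega(\mathbf 1)$. It is therefore integrable by (2). For boundary points $x$, the inequality $\Phi_\omega(x)\ge\Phi_\omega(x+\mathbf 1)-n$ gives an integrable lower bound. Convexity is inherited from the $\Phi_\omega$. □

**2.3.** We now attach to the problem one multiplier, common to all points of $Z$.

**Proposition.** *Suppose that $Z\neq\emptyset$. There are an integrable $w:\Omega\to\mathbf R^n_+$ and jointly measurable functions $G_\omega:\mathbf R^n_+\to[0,\infty]$, lower semicontinuous in $x$, with the following properties. The mean $\bar w=\int w\,d\mu$ satisfies $\bar w\le\mathbf 1$ and $\bar w_i=1$ for $i\in I$, and*

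$$F(x)-\min F=\int_\Omega G_\omega(x)\,d\mu+\langle\mathbf 1-\bar w,x\rangle.\tag{12}$$

*Put $\lambda=w\ln w$. For each $z\in Z$, almost all $\omega$, and all $x\in\mathbf R^n_+$:*

(i) $\Phi_\omega(x)-\Phi_\omega(z)=\langle\mathbf 1-w,x-z\rangle+G_\omega(x)$;

(ii) $\Pi_\omega(z)=wz$;

(iii) $G_\omega(x)\ge s\langle\lambda,z\rangle-\sum_i(w_i^{1+s}-w_i)x_i$ *for all $s>-1$.*

**Proof:** We use the following result [13, Theorem 7.47]. Let $\varphi(\omega,x)$ be jointly measurable, and convex and lower semicontinuous in $x\in\mathbf R^n$. Suppose that $f=\int\varphi\,d\mu$ is proper and that its domain has interior points. Then each subgradient of $f$ at $z$ is the sum of a vector normal to $\operatorname{dom}f$ at $z$ and the integral of an integrable selection of $\partial\varphi(\omega,\cdot)(z)$.

Extend $\Phi_\omega$ by $+\infty$ outside $\mathbf R^n_+$, and apply this result to $0\in\partial F(z)$, where $z\in Z$ has support $I$. By Lemma 2.2, the closure of $\operatorname{dom}F$ is $\mathbf R^n_+$. We obtain subgradients $\mathbf 1-w(\omega)\in\partial\Phi_\omega(z)$ with $\bar w\le\mathbf 1$ and $\bar w_i=1$ on $I$. By (11), $w\ge0$.

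Define $G_\omega$ by (i). It is nonnegative, and integration gives (12). For any other $z'\in Z$, (12) shows that $G_\omega(z')=0$ almost everywhere. Hence (i) holds for $z'$ too.

Now fix any $z\in Z$ and an $\omega$ for which $\Phi_\omega(z)$ is finite and (i) holds. Let $y^*=\Pi_\omega(z)$. The pair $(y^*,z)$ minimizes

$$\psi(y,x)=D(y,x)-\langle\mathbf 1-w,x\rangle$$

over $Q_\omega\times\mathbf R^n_+$, and the minimum is finite. If $y_i>0=w_i$ for some $i$, then $\inf_x\psi(y,x)=-\infty$. So every $y\in Q_\omega$ vanishes where $w$ does. For such $y$, coordinatewise minimization gives

$$\min_x\psi(y,x)=\sum_{w_i>0}y_i\ln w_i,$$

and the minimum is attained exactly when $wx=y$. This proves (ii). It also shows that $\sum_{w_i>0}y_i\ln w_i\ge\langle\lambda,z\rangle$ on $Q_\omega$, and that $\Phi_\omega(z)=\langle\lambda,z\rangle+\langle\mathbf 1-w,z\rangle$.

In the coordinates where $w_i>0$, apply (8) with $t=(1+s)\ln w_i$. In the others, use $d(0,x_i)=x_i$. We get

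$$\Phi_\omega(x)\ge(1+s)\langle\lambda,z\rangle+\sum_i(1-w_i^{1+s})x_i,$$

which is (iii). □

In view of (ii),

$$\zeta_k=\max_{i\in I}|v^k_i-1|,\qquad\text{where } v^k=\int_\Omega w\,d\nu_k.\tag{13}$$

So the noise does not depend on $z$, and $\mathbf E\zeta_k\le2n$. It vanishes if $\nu_k=\mu$. It also vanishes if almost common points exist, since then $\Pi_\omega(z)=z$.

**2.4.** The following estimate controls the effect of large values of $w$. Put $\rho(x)=1+\|x\|$ and $W=e^2+\sum_{i\in I}w_i$.

**Proposition.** *Let $z\in Z$ have support $I$. There are a constant $C$ and jointly measurable functions $q_\omega\ge0$, with mean $q=\int q_\omega\,d\mu$, such that for almost all $\omega$ and all $x\in\mathbf R^n_+$:*

(i) $q_\omega(x)\le\min\{G_\omega(x),\,C\rho(x)\}$;

(ii) $\displaystyle\langle w,z-x\rangle\le C\rho(x)\frac{W}{\ln W}+CW\sqrt{\rho(x)q(x)}$.

**Proof:** Here $C$ denotes constants independent of $\omega$ and $x$. The kernels of the positive semidefinite matrices

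$$A_M=\int_{\|w\|\le M}\lambda\lambda^{\mathsf T}d\mu,\qquad M=1,2,\dots,$$

decrease with $M$, so they are eventually equal to one subspace $N$. Fix $M$ with $\ker A_M=N$. Testing against a basis of $N$ shows that $\lambda(\omega)\perp N$ for almost all $\omega$.

(i) If $\|w\|\le M$ and $|s|\le1/2$, Taylor's formula gives $w_i^{1+s}-w_i\le s\lambda_i+Cs^2$. By Proposition 2.3(iii),

$$G_\omega(x)\ge s\langle\lambda,z-x\rangle-Cs^2\rho(x).$$

For these $\omega$ we also have $|\langle\lambda,z-x\rangle|\le C\rho(x)$. Thus, for a sufficiently small constant $\kappa>0$, we may take $s=2\kappa\langle\lambda,z-x\rangle/\rho(x)$ and obtain $G_\omega(x)\ge\kappa\langle\lambda,z-x\rangle^2/\rho(x)$. Let $q_\omega(x)$ be the last expression when $\|w\|\le M$, and $0$ otherwise. Then (i) holds, and

$$\rho(x)q(x)=\kappa\langle A_M(x-z),x-z\rangle.$$

(ii) Consider the polyhedron $L=(z+N)\cap\mathbf R^n_+$. Hoffman's theorem [7] bounds the distance to a nonempty polyhedron by a constant times the violation of its defining linear constraints. Hence, for $x\in\mathbf R^n_+$,

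$$\operatorname{dist}(x,L)\le C\|A_M(x-z)\|\le C\sqrt{\rho(x)q(x)}.\tag{14}$$

Let $z'\in L$ have the largest possible support $J$; then $J\supseteq I$. We claim that $w_i\le CW$ for $i\in J$. This is clear for $i\in I$. Since $\lambda\perp z'-z$,

$$\sum_{i\in J\setminus I}\lambda_iz'_i=\sum_{i\in I}\lambda_i(z_i-z_i')\le CW\ln W.$$

All the $\lambda_i$ are at least $-1/e$. So $w_i\ln w_i\le CW\ln W$ for each $i\in J\setminus I$, and the claim follows.

Let $\hat x$ be a point of $L$ nearest to $x$. Then $\|\hat x-z\|\le2\|x-z\|\le C\rho(x)$. Using $\lambda\perp\hat x-z$, the claim, and the boundedness of $t\ln t$ on bounded intervals, we find

$$\langle w,z-\hat x\rangle\ln W=\sum_{i\in J}w_i\ln\frac W{w_i}\,(z_i-\hat x_i)\le CW\rho(x).$$

The coordinates outside $J$ contribute nonpositive terms to $\langle w,\hat x-x\rangle$. Therefore

$$\langle w,\hat x-x\rangle\le CW\operatorname{dist}(x,L).$$

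The last two estimates and (14) prove (ii). □

## 3. A convergence analysis of the sampled AEPM

**3.1.** We begin with an inequality for one step. Fix $z\in Z$. Let $\nu$ be a probability measure for which $w$ and $\operatorname{dist}(0,Q_\omega)$ are integrable, and for which Proposition 2.3(i) and (ii) hold $\nu$-almost everywhere. Each $\nu_k$ almost surely has these properties. Put $v=\int w\,d\nu$ and $\zeta=\max_{i\in I}|v_i-1|$.

**Lemma.** *Let $x\in\mathbf R^n_{++}$, let $\gamma\in(0,1]$, and let $x^+=(1-\gamma)x+\gamma\int\Pi_\omega(x)\,d\nu$. If $\gamma\zeta\le1-\gamma$, then*

$$D(z,x^+)\le D(z,x)-\gamma\int_\Omega G_\omega(x)\,d\nu+\gamma\langle v-\mathbf 1,x-z\rangle+\frac{\gamma^2\zeta^2}{1-\gamma}\|z\|,\tag{15}$$

*where the last term is read as $0$ when $\zeta=0$.*

**Proof:** Apply (10) and (9) with $y=wz\in Q_\omega$. Since $D(wz,z)=\Phi_\omega(z)$, Proposition 2.3(i) yields

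$$D(wz,\Pi_\omega(x))\le D(z,x)+\langle wz-z,\ln z-\ln x\rangle-G_\omega(x)+\langle w-\mathbf 1,x-z\rangle.$$

Put $p=\int\Pi_\omega(x)\,d\nu$. By Jensen's inequality,

$$D(vz,p)\le D(z,x)+\langle vz-z,\ln z-\ln x\rangle-\int G_\omega(x)\,d\nu+\langle v-\mathbf 1,x-z\rangle.\tag{16}$$

Define $u=z-\frac{\gamma}{1-\gamma}(vz-z)$, with $u=z$ if $\zeta=0$. The hypothesis gives $u\ge0$. Also $\operatorname{supp}u\subseteq\operatorname{supp}z$ and $z=(1-\gamma)u+\gamma vz$. By joint convexity,

$$D(z,x^+)\le(1-\gamma)D(u,x)+\gamma D(vz,p).$$

Expand $D(u,x)$ by (9) and insert (16). The terms containing $\ln z-\ln x$ cancel. The remaining term $(1-\gamma)D(u,z)$ is at most $\gamma^2\zeta^2\|z\|/(1-\gamma)$ by (8). □

**3.2.** We can now prove the main result.

**Theorem.** *Suppose that (2) holds, that $Z\ne\emptyset$, and that $\sum_k\gamma_k=\infty$. Suppose also that either*

(a) *$\zeta_k=0$ almost surely for every $k$, or*

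(b) *$\sup_k\gamma_k<1$ and* (A), (B), (C) *hold.*

*Then, for every $x^0\in\mathbf R^n_{++}$, the sequence (4) converges almost surely to a random point of $Z$ whose support is $I$. If almost common points exist, the limit is one of them.*

**Proof:** Fix $z\in Z$ with support $I$, and let $V_k=D(z,x^k)$. Put $\delta=1$ in case (a) and $\delta=1-\sup\gamma_k$ in case (b). Let

$$E_k=\{\gamma_k\zeta_k\le\delta\},\qquad p_k=\math P(E_k^c).$$

Then $p_k\le\delta^{-2}a_k$, and Lemma 3.1 applies almost surely on $E_k$. Define

$$H(x)=\tfrac12\int_\Omega\min\{G_\omega(x),1\}\,d\mu+\langle\mathbf 1-\bar w,x\rangle.$$

This function is nonnegative, and it is lower semicontinuous on $\mathbf R^n_+$ by Fatou's lemma. By (12), its zero set is $Z$.

Let $\mathcal F_k$ be generated by $\nu_0,\dots,\nu_{k-1}$. We first prove that

$$\mathbf E[1_{E_k}V_{k+1}\mid\mathcal F_k]\le V_k+\alpha_k(1+V_k)-\gamma_kH(x^k),\qquad\alpha_k=C(a_k+\gamma_kb_k^2+\gamma_kc_k).\tag{17}$$

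Here and below, $C$ is deterministic and independent of $k$. By independence we may treat $x=x^k$ as fixed. We write $\rho=\rho(x)$ and $q=q(x)$, and estimate the last three terms of (15) on $E_k$.

*The last term.* Its contribution is at most $Ca_k$.

*The term containing $G$.* By Proposition 2.4(i), the function $\frac12\min\{G_\omega(x),1\}+\frac12q_\omega(x)$ is at most $G_\omega(x)$ and at most $C\rho$. Hence

$$\mathbf E\Big[1_{E_k}\int G_\omega(x)\,d\nu_k\Big]\ge\tfrac12\int\min\{G_\omega(x),1\}\,d\mu+\tfrac12q-Cp_k\rho.\tag{18}$$

*The linear term.* Since $\mathbf Ev^k=\bar w$ and $\langle\mathbf 1-\bar w,z\rangle=0$,

$$\mathbf E[1_{E_k}\langle v^k-\mathbf 1,x-z\rangle]=-\langle\mathbf 1-\bar w,x\rangle+\mathbf E[1_{E_k^c}\langle v^k-\mathbf 1,z-x\rangle].\tag{19}$$

We split $E_k^c$ into two parts. For $i\notin I$ we always have $(v_i^k-1)(z_i-x_i)\le x_i$. So, on the part where $\gamma_k\zeta_k\le1$,

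$$\gamma_k\langle v^k-\mathbf 1,z-x\rangle\le C\rho.$$

On the part where $\gamma_k\zeta_k>1$, we have $\zeta_k>1$ and therefore $\int W\,d\nu_k\le C\zeta_k$. The function $t/\ln t$ is increasing and concave on $[e^2,\infty)$. Integrating Proposition 2.4(ii) against $\nu_k$ and using Jensen's inequality, we obtain

$$\langle v^k-\mathbf 1,z-x\rangle\le\|x\|+\langle v^k,z-x\rangle\le C\rho\,\frac{\zeta_k}{\ln(e+\zeta_k)}+C\zeta_k\sqrt{\rho q}.$$

Consequently,

$$\begin{aligned}\gamma_k\mathbf E[1_{E_k^c}\langle v^k-\mathbf 1,z-x\rangle]&\le Cp_k\rho+C\gamma_kc_k\rho+C\gamma_kb_k\sqrt{\rho q}\\&\le C(a_k+\gamma_kc_k+\gamma_kb_k^2)\rho+\tfrac12\gamma_kq.\end{aligned}\tag{20}$$

When (18)–(20) are inserted into (15), the terms containing $q$ cancel. By (8), $\|x^k\|\le2\|z\|+2V_k$. This proves (17).

We now use the theorem of Robbins and Siegmund [12]. It states that if $U_k,\beta_k\ge0$ are adapted, the constants $\alpha_k\ge0$ are summable, and

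$$\mathbf E[U_{k+1}\mid\mathcal F_k]\le(1+\alpha_k)U_k+\alpha_k-\beta_k,$$

then almost surely $U_k$ has a finite limit and $\sum\beta_k<\infty$.

For fixed $m$ and $k\ge m$, put $\chi_k=\prod_{j=m}^{k-1}1_{E_j}$. By (17), the theorem applies to $U_k=\chi_kV_k$ and $\beta_k=\chi_k\gamma_kH(x^k)$. Since $\sum p_k<\infty$, almost surely there is an $m$ for which all the $\chi_k$ equal $1$. Thus, almost surely,

$$D(z,x^k)\ \text{has a finite limit}\qquad\text{and}\qquad\sum_k\gamma_kH(x^k)<\infty.\tag{21}$$

Choose finitely many points $z^1,\dots,z^r$ in the relative interior of $Z$ whose affine hull contains $Z$. Each has support $I$. Fix an outcome for which (21) holds for all of them.

The sequence $\{x^k\}$ is bounded, and $\liminf H(x^k)=0$ because $\sum\gamma_k=\infty$. Hence some subsequence converges to a point $x^*\in Z$. Along this subsequence $D(x^*,x^k)\to0$, as one sees coordinate by coordinate.

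Write $x^*=\sum_jt_jz^j$ with $\sum_jt_j=1$. The difference $D(x^*,x)-\sum_jt_jD(z^j,x)$ does not depend on $x\in\mathbf R^n_{++}$. Therefore the whole sequence $D(x^*,x^k)$ converges, and its limit is $0$. By (8), $x^k\to x^*$. Finally, the boundedness of $D(z^1,x^k)$ shows that $x_i^*>0$ for $i\in I$. □

**3.3.** In the usual situations the hypotheses take a simple form.

**Corollary.** *Suppose that (2) holds, that $Z\ne\emptyset$, and that $\sum\gamma_k=\infty$. The conclusion of Theorem 3.2 holds in each of the following cases.*

(i) *Almost common points exist, or $\nu_k=\mu$ for all $k$.*

(ii) *$\sup\gamma_k<1$ and $\sum\gamma_k^2\,\mathbf E\zeta_k^2<\infty$. For batches of $N_k$ independent samples, this series converges if $\sum\gamma_k^2/N_k<\infty$ and $\int\|\Pi_\omega(z)\|^2d\mu<\infty$ for a point $z\in Z$ with support $I$.*

(iii) *The samples are single, the steps are regular, and* (A), (B) *hold.*

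*For single samples and $\gamma_k=(k+2)^{-\theta}$, conditions* (A) *and* (B) *together are equivalent to $\mathbf E\zeta_0^{1/\theta}<\infty$ if $1/2<\theta<1$, and to (7) if $\theta=1$.*

**Proof:** In case (i) the noise vanishes.

In case (ii), each of $a_k$, $\gamma_kb_k$ and $\gamma_kc_k$ is at most $\gamma_k^2\mathbf E\zeta_k^2$, and $b_k\le2n$. For batches, $\mathbf E\zeta_k^2\le N_k^{-1}\sum_{i\in I}\operatorname{Var}w_i$.

In case (iii) we must verify (C). Write $\zeta=\zeta_0$; we may assume that it is not almost surely zero. Since $a_k\ge\gamma_k^2\,\mathbf E\min\{1,\zeta^2\}$, we have $\sum\gamma_k^2<\infty$. Let $n(t)$ be the number of indices $k$ with $\gamma_kt>1$. Then $n(t)\le t^2\sum\gamma_k^2$, and $\mathbf E\,n(\zeta)\le\sum a_k<\infty$. For $m\ge1$,

$$\sum_{k<m}\gamma_k\le(1+\ln m)\max_{k<m}(k+1)\gamma_k.$$

With an empty maximum read as zero, it follows that

$$\sum_k\gamma_kc_k=\mathbf E\Big[\frac{\zeta}{\ln(e+\zeta)}\sum_{k<n(\zeta)}\gamma_k\Big]\le C\,\mathbf E\Big[\zeta\max_{k<n(\zeta)}(k+1)\gamma_k\Big].$$

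If $(k+1)\gamma_k$ is bounded, the right side is at most $C\,\mathbf E\zeta$. If it is nondecreasing, the right side is at most $C\,\mathbf E[n(\zeta)+1]$, because $\gamma_{n(\zeta)}\zeta\le1$. Thus (C) holds.

Finally, let $\gamma_k=(k+2)^{-\theta}$ with $1/2<\theta\le1$. For $t\ge1$, the sum $\sum_k\min\{1,\gamma_k^2t^2\}$ is comparable to $t^{1/\theta}$. So (A) means $\mathbf E\zeta^{1/\theta}<\infty$. If $\theta<1$, this gives $b_k\le C\gamma_k^{1/\theta-1}$, so that $\gamma_kb_k^2\le C(k+2)^{\theta-2}$ and (B) holds. If $\theta=1$, then (A) is automatic, and

$$\sum_k\gamma_kb_k^2=\mathbf E\Big[\zeta\zeta'\sum_{k+2<\min\{\zeta,\zeta'\}}\frac1{k+2}\Big].$$

The inner sum differs from $\ln^+\min\{\zeta,\zeta'\}$ by a bounded amount. □

Condition (7) holds whenever $\mathbf E[\zeta\sqrt{\ln^+\zeta}]<\infty$. In particular, it holds if $\int\Phi_\omega(\mathbf 1)\,d\mu<\infty$, because $\Phi_\omega(z)=\sum_iz_i\,d(w_i,1)$ is then integrable. Hence the running averages converge almost surely whenever $\int\Phi_\omega\,d\mu$ attains a finite minimum, with no further hypothesis.

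## 4. A family of examples and comments

**4.1.** Let $X\ge0$ be any random variable with $\mathbf EX=1$. We draw, with probability $1/2$ each, a set of one of the two types

$$Q'=\{y\in\mathbf R^3_+\mid y_1+y_3=y_2+1\},\qquad Q''_X=\{y\in\mathbf R^3_+\mid y_1=X,\ y_2=y_3\}.$$

The type is independent of $X$. For $x\in\mathbf R^3_{++}$, the two projections are

$$(x_1r',\ x_2/r',\ x_3r')\qquad\text{and}\qquad(X,\ x_2/r'',\ x_3r''),$$

where $r',r''>0$ are determined by

$$(x_1+x_3)r'=x_2/r'+1,\qquad r''=\sqrt{x_2/x_3}.\tag{22}$$

Condition (2) holds. Up to an additive constant,

$$2F(x)=d(1,x_1)+(\sqrt{x_2}-\sqrt{x_3})^2+\inf_{y\in Q'}D(y,x).$$

Thus $Z=\{(1,t,t)\mid t\ge0\}$.

We use single samples. Let $\eta_k=0$ if the $k$th set is $Q'$, and $\eta_k=X_k-1$ if it is $Q''_{X_k}$. The $\eta_k$ are independent and identically distributed with mean zero, and $\zeta_k=|\eta_k|$. Since $X$ is arbitrary, the noise can have any integrable tail.

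**4.2.** On these problems our conditions cannot be weakened.

**Theorem.** *Apply (4), with single samples and $\sup\gamma_k<1$, to a problem of Section 4.1. If $\{x^k\}$ is bounded with positive probability, then* (A) *holds. If in addition the steps are nonincreasing, then* (B) *holds.*

*Consequently, for regular steps, $\{x^k\}$ converges almost surely to a point of $Z$ if* (A) *and* (B) *hold, and is almost surely unbounded otherwise.*

**Proof:** Let $B$ be the event that $\{x^k\}$ is bounded, and suppose that $\mathbf P(B)>0$. Let $\mathcal S$ be the linear space of bounded real sequences $(s_k)$ with $\sum\gamma_ks_k^2<\infty$.

*Step 1.* Let $r_k',r_k''$ be the numbers (22) at $x^k$, and let $r_k$ be the one used at step $k$. Direct multiplication gives

$$x_2^{k+1}x_3^{k+1}=x_2^kx_3^k\Big[1+\gamma_k(1-\gamma_k)\frac{(r_k-1)^2}{r_k}\Big].\tag{23}$$

On $B$, it follows that $\sum\gamma_k(r_k-1)^2/r_k<\infty$ and that $x_2^k,x_3^k$ are bounded away from zero. By (22), $r_k'$ and $r_k''$ then stay in a compact subset of $(0,\infty)$.

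Put $Y_k=\min\{1,\gamma_k(r_k-1)^2/r_k\}$. Almost surely, $\sum Y_k<\infty$ implies $\sum\mathbf E[Y_k\mid\mathcal F_k]<\infty$. To see this, stop when the partial sums of $Y_k$ first exceed a given level, and take expectations. Each type has conditional probability $1/2$. Hence $(r_k'-1)$ and $(r_k''-1)$ belong to $\mathcal S$ almost surely on $B$.

Equations (22) imply

$$x_1-1=(x_1+x_3)(1-r')-x_2(1-1/r')+x_3\big((r'')^2-1\big).$$

Therefore $(x_1^k-1)\in\mathcal S$ almost surely on $B$. The same is true of the sequence $\varepsilon_k$ which equals $x_1^kr_k'-1$ when $Q'$ is drawn and $0$ otherwise.

*Step 2.* Consider the recursion $s_{k+1}=(1-\gamma_k)s_k+\gamma_kh_k$, and denote by $Th$ its solution with $s_0=0$. By convexity of the square,

$$\gamma_ks_k^2\le s_k^2-s_{k+1}^2+\gamma_kh_k^2.$$

So $h\in\mathcal S$ implies $s\in\mathcal S$, whatever $s_0$ is.

The sequence $x_1^k-1-(T\eta)_k$ solves this recursion with $h=\varepsilon$. Thus $T\eta\in\mathcal S$ almost surely on $B$. The event $\{T\eta\in\mathcal S\}$ is unaffected by changing finitely many $\eta_k$. By Kolmogorov's zero-one law, it has probability one.

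In particular, $\gamma_k\eta_k$ is almost surely bounded. Choose $R\ge1$ with $\mathbf P(\sup_k\gamma_k\zeta_k\le R)>0$. By independence,

$$\sum_k\mathbf P(\gamma_k\zeta_k>R)<\infty.\tag{24}$$

Let $\hat\eta_k=\eta_k1_{\{\gamma_k\zeta_k\le R\}}$. Almost surely $\hat\eta_k=\eta_k$ for all large $k$, so $T\hat\eta\in\mathcal S$ almost surely.

*Step 3.* Let $\tilde\eta$ be an independent copy of the sequence $\hat\eta$, and put $\sigma=T(\hat\eta-\tilde\eta)$. Almost surely $\sigma\in\mathcal S$. Let $\tau$ be the first $k$ for which

$$\sigma_k^2+\sum_{j\le k}\gamma_j\sigma_j^2>K,$$

where $K$ is so large that $\mathbf P(\tau=\infty)>0$. Given the past, the mean of $\sigma_{j+1}^2$ is at least

$$\sigma_j^2-2\gamma_j\sigma_j^2+2\gamma_j^2\operatorname{Var}\hat\eta_j.$$

Summation up to time $k\wedge\tau$ gives

$$(\sqrt K+2R)^2\ge\mathbf E\sigma_{k\wedge\tau}^2\ge2\,\mathbf P(\tau=\infty)\sum_{j<k}\gamma_j^2\operatorname{Var}\hat\eta_j-2K.$$

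Hence $\sum\gamma_j^2\operatorname{Var}\hat\eta_j<\infty$. Since $\hat\eta_j$ vanishes with probability at least $1/2$, the Cauchy–Schwarz inequality gives $\operatorname{Var}\hat\eta_j\ge\frac12\mathbf E\hat\eta_j^2$. Together with (24), this proves (A).

*Step 4.* Since $\eta_k\ge-1$, the truncation removes only positive values. Therefore

$$m_k:=-\mathbf E\hat\eta_k=\mathbf E[\zeta_k;\ \gamma_k\zeta_k>R].$$

The centered sequence $M=T(\hat\eta+m)$ satisfies

$$\mathbf EM_{k+1}^2\le(1-\gamma_k)\mathbf EM_k^2+\gamma_k^2\operatorname{Var}\hat\eta_k,$$

so $\sum\gamma_k\mathbf EM_k^2<\infty$. As $Tm=M-T\hat\eta$, we conclude that $\sum\gamma_k(Tm)_k^2<\infty$.

If the steps are nonincreasing, so are the $m_k$, and $(Tm)_k\ge\gamma_0m_k$ for $k\ge1$. Thus $\sum\gamma_km_k^2<\infty$. Moreover, $0\le b_k-m_k\le\mathbf E\zeta_0$ and $\gamma_k(b_k-m_k)\le Ra_k$. Hence (B) holds.

The last assertion of the theorem now follows from Corollary 3.3(iii). □

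**4.3.** We record two consequences, both for single samples.

First, suppose that $\sup\gamma_k<1$. Then (4) converges almost surely to a point of $Z$, for every finite family with $Z\ne\emptyset$ and every initial point, if and only if

$$\sum_k\gamma_k=\infty\qquad\text{and}\qquad\sum_k\gamma_k^2<\infty.$$

Sufficiency is Corollary 3.3(ii). The first condition is already needed for a single one-point set. The second is needed by Theorem 4.2, applied with $X$ uniform on $\{1/2,3/2\}$.

Second, suppose that in Section 4.1 the tail $\mathbf P(X>t)$ is comparable to $1/(t\ln^\beta t)$ for large $t$, where $\beta>1$. For running averages, $b_k$ is comparable to $(\ln k)^{1-\beta}$. They therefore converge almost surely if $\beta>3/2$, and are almost surely unbounded if $1<\beta\le3/2$. On the other hand, $\mathbf E[X\ln^+X]$ is finite only for $\beta>2$. So (7) is strictly stronger than integrability and strictly weaker than the $L\log L$ condition.

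**4.4.** Lemma 3.1 also gives a rate when $\gamma_k\zeta_k\le1-\gamma_k$ almost surely for all $k<m$. Let $\bar x^m$ be the mean of $x^0,\dots,x^{m-1}$ with weights $\gamma_k$. Take expectations in (15), and use (12) and the convexity of $F$. For each $z\in Z$ we obtain

$$\mathbf EF(\bar x^m)-\min F\le\frac{D(z,x^0)+\|z\|\sum_{k<m}\gamma_k^2\,\mathbf E\zeta_k^2/(1-\gamma_k)}{\sum_{k<m}\gamma_k}.$$

For uniformly bounded noise, a constant step of order $m^{-1/2}$ gives an error of order $m^{-1/2}$. For vanishing noise, a fixed step gives an error of order $1/m$.

**4.5.** The sharpness in Theorem 4.2 is a worst-case statement, and individual problems may need less. If all the $Q_\omega$ are singletons, for instance, the running averages converge under (2) alone, by the strong law of large numbers. We have not determined whether (C) can be omitted for steps that are not regular.

## References

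1. J.-P. Aubin and H. Frankowska, *Set-Valued Analysis*, Birkhäuser: Boston, 1990.
2. D. Butnariu, Y. Censor, and S. Reich, "Iterative averaging of entropic projections for solving stochastic convex feasibility problems," Comput. Optim. Appl., vol. 8, pp. 21–39, 1997.
3. D. Butnariu, A.N. Iusem, and R.S. Burachik, "Iterative methods of solving stochastic convex feasibility problems and applications," Comput. Optim. Appl., vol. 15, pp. 269–307, 2000.
4. C. Byrne and Y. Censor, "Proximity function minimization using multiple Bregman projections, with applications to split feasibility and Kullback–Leibler distance minimization," Ann. Oper. Res., vol. 105, pp. 77–98, 2001.
5. O. Cappé and E. Moulines, "On-line expectation–maximization algorithm for latent data models," J. Roy. Statist. Soc. Ser. B, vol. 71, pp. 593–613, 2009.
6. I. Csiszár and G. Tusnády, "Information geometry and alternating minimization procedures," Statistics & Decisions, Supplement Issue 1, pp. 205–237, 1984.
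7. A.J. Hoffman, "On approximate solutions of systems of linear inequalities," J. Res. Nat. Bur. Standards, vol. 49, pp. 263–265, 1952.
8. V. Kostic and S. Salzo, "The method of Bregman projections in deterministic and stochastic convex feasibility problems," arXiv:2101.01704, 2021.
9. R. Martin and J.K. Ghosh, "Stochastic approximation and Newton's estimate of a mixing distribution," Statist. Sci., vol. 23, pp. 365–382, 2008.
10. E. Moulines and F. Bach, "Non-asymptotic analysis of stochastic approximation algorithms for machine learning," in Advances in Neural Information Processing Systems 24, 2011.
11. L. Orseau, T. Lattimore, and S. Legg, "Soft-Bayes: Prod for mixtures of experts with log-loss," in Proc. 28th International Conference on Algorithmic Learning Theory, 2017.
12. H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*, J.S. Rustagi (Ed.), Academic Press: New York, pp. 233–257, 1971.
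13. A. Shapiro, D. Dentcheva, and A. Ruszczyński, *Lectures on Stochastic Programming: Modeling and Theory*, SIAM: Philadelphia, 2009.
14. L. Zhang, H. Chen, H. Wang, and H. Zhang, "Stochastic block Bregman projection with Polyak-like stepsize for possibly inconsistent convex feasibility problems," arXiv:2603.29348, 2026.
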